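# Optimal regulation of constrained flow networks with unknown delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flow networks with finite capacities and an unknown constant demand, in which transport, actuation, measurement and communication are all delayed. The delays may vary in time and are bounded, but no bound is known. Suppose that the input costs are quadratic, that their optimum is attainable strictly within the capacities, and that the communication graph is balanced and strongly connected. We construct one distributed controller that, for all such delays and all initial conditions, respects the capacities at all times, regulates the storage levels and makes the inputs converge to the optimum. It uses slowly decreasing gains, local clocks of equal rate, and measurements calibrated to have slopes bounded above and below. Every prescribed subexponential rate of convergence can be achieved. No deterministic controller, even a centralized one, guarantees an exponential rate that is independent of the delays. A slower variant needs no communication and allows convex costs with active capacity constraints.

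**Keywords:** Control of networks, Time delays, Optimization, Distributed control.

## 1. Introduction

In a flow network, material is stored at the nodes and moved along the edges of a graph. District heating systems and supply chains are typical examples. A controller has to hold the storage levels at their setpoints and meet an unknown demand at least cost, without exceeding the capacity of any producer or edge.

For instantaneous transport this problem is well studied. Saturated proportional-integral (PI) controllers give load balancing in [2] and approximately optimal regulation in [3]. Decentralized laws yield asymptotically optimal flows in [4], and integral action adds exact setpoint regulation in [5]. Anti-windup PI control of networks with stable nodes is treated in [6]. Our starting point is the main theorem of Trip, Scholten and De Persis [1, Theorem 1]. It provides a distributed controller for undamped nodes that achieves exact regulation and optimal inputs globally, with the capacity constraints holding throughout the transient. That theorem allows no delay and gives no rate of convergence. Delayed flows and communication at discrete instants are both left open in [1, Section 8].

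Known lead times in production networks are handled in [7], where the aim is to keep inventories within bounds. Communication delays in damped power networks are handled in [8], under delay-dependent conditions on the gains. Decreasing a gain online is an established remedy for an unknown delay. It has been used for stable plants [9], chains of integrators [10] and more general linear systems [11]. We borrow this idea. To our knowledge, no earlier result gives exact optimal regulation of a saturated, undamped network when its physical loop contains delays of unknown size.

### 1.1 Main contributions

(i) We extend [1, Theorem 1] to arbitrary bounded, time-varying delays in every channel (Theorem 1). The costs, the communication graph and the attainability condition are those of [1], and the controller needs no bound on the delays. Transit times and asynchronous sampling with bounded gaps are special cases, so both questions mentioned above are answered.

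(ii) In the same setting we determine which convergence rates can be guaranteed (Theorem 2). For nondecreasing $\Omega$, a single deterministic controller can ensure an error $O(\exp(-\Omega(t)))$ for all bounded delays if and only if $\Omega(t)=o(t)$. If a delay bound $\tau\ge1$, the network data and a capacity margin are known, the best exponential decay rate is of order $1/\tau$. The lower bound uses time-varying measurement delays without time stamps. Its proof follows a set of indistinguishable plants, as in data-rate arguments [14].

(iii) Tolerance to unknown delays persists when the communication network is removed (Theorem 3). This result allows smooth convex costs on inputs and flows, and only requires that the demand can be met strictly within the capacities. It combines the leaky integrators of [12] with a slowly vanishing regularization in the spirit of [13].

Three requirements are additional to those of [1]. The capacities must be finite. The controllers have clocks of equal rate, with arbitrary offsets. Finally, an output map whose slope is not bounded above and away from zero must be known well enough to be calibrated (Assumption 3).

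### 1.2 Outline

Sections 2 and 3 describe the model and the control problem. The controllers are given in Section 4 and analyzed in Section 5. Section 6 treats optimal rates and operation without communication. Section 7 contains two examples, and Section 8 concludes.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. *Eventually* means for all sufficiently large $t$. This threshold, and the constants in $O(\cdot)$, may depend on the solution considered. Differential inequalities hold almost everywhere.

For a closed convex set $\mathcal C$, the gradient of $\frac12\operatorname{dist}(z,\mathcal C)^2$ is $z$ minus its projection on $\mathcal C$. We also use Hoffman's bound [15]: for each matrix $A$ there is a constant $K_A$ such that
$$\operatorname{dist}(z,\{v:Av\le b\})\le K_A|(Az-b)_+|$$
for all $z$ and all $b$ for which the polyhedron is nonempty.

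## 2. Flow networks with delays

Consider a graph with $n$ nodes, $m$ edges and incidence matrix $B$. The first $p$ nodes have a controllable input, and $E=[I_p\ \ 0]^T$. We collect the inputs $u$ and the flows $\lambda$ in $v=(u,\lambda)\in\mathbb R^{p+m}$ and put $M=[E\ \ {-B}]$. The storage levels obey
$$T_i\dot x_i(t)=\sum_j M_{ij}\,v_j(t-\tau_{ij}(t))-d_i,\qquad y_i=h_i(x_i).\tag{1}$$
Here $T_i>0$, the demand $d$ is constant and unknown, and $h_i$ is $C^1$ and strictly increasing. Let $T=\operatorname{diag}(T_i)$. We take (1) as the definition of $\dot x(t)$ at every $t\geq 0$. With zero delays, (1) is the model of [1].

**Assumption 1 (Network).** The graph is connected and $p\ge1$.

It follows that $M^T$ is injective, since $\ker B^T=\operatorname{im}\mathbf 1$ and $E^T\mathbf 1\ne0$.

Besides $\tau_{ij}$, there will be measurement delays $\tau'_{ij}$ and communication delays $\tau''_{il}$.

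**Assumption 2 (Bounded delays).** All delays are Borel functions of time with values in $[0,\tau]$, for some finite $\tau$.

**Remark 1 (Transport and sampling).** An edge $j$ from node $i$ to node $l$ with a constant transit time has $\tau_{ij}=0$ and $\tau_{lj}$ equal to that time. A signal that is sampled and held has a sawtooth delay. Assumption 2 therefore covers asynchronous sampling and packet losses, provided the age of the data stays bounded.

## 3. Optimal regulation under capacity constraints

**Assumption 3 (Setpoint and calibration).** The setpoint is $\bar y=h(\bar x)$ for some $\bar x$. Node $i$ reports
$$e_i=\psi_i(y_i)-\psi_i(\bar y_i)=:\varphi_i(x_i),$$
where $\psi_i$ is such that $\varphi_i$ is $C^1$ and $0<\underline\varphi\le\varphi_i'\le\overline\varphi$.

The choice $\psi_i=h_i^{-1}$ works for every $h_i$. If $h_i'$ already lies between two positive constants, the identity can be used, and neither $h_i$ nor these constants need be known.

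Input $i$ has cost $C_i(u_i)=\frac12q_iu_i^2+r_iu_i$ with $q_i>0$. Let $Q=\operatorname{diag}(q_i)$. The balance $Mv=d$ can be solved for $\lambda$ exactly when $\mathbf 1^Tu=\mathbf 1^Td$. Hence the cheapest balancing input $\bar u$ is the unique solution of
$$Q\bar u+r\in\operatorname{im}\mathbf 1,\qquad \mathbf 1^T\bar u=\mathbf 1^Td.\tag{2}$$

**Objective 1 (Optimal regulation).** $y(t)\to\bar y$ and $u(t)\to\bar u$.

**Constraint 1 (Capacities).** For given real numbers $v_j^-<v_j^+$,
$$v_j^-<v_j(t)<v_j^+\quad\text{for all } j \text{ and all } t\ge0 .$$

We write
$$U_j=[v_j^-,v_j^+],\qquad U=\prod_jU_j,\qquad \mathcal Z=\{v\in U:Mv=d\}.$$
The projections on $U_j$ and $U$ are $\Pi_j$ and $\Pi$.

**Problem 1 (Delay-independent design).** Find distributed controllers that achieve Objective 1 under Constraint 1 from all initial conditions, without knowledge of $d$, of the delays, or of $\tau$.

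## 4. Controller design

Every input and every edge runs the law
$$\begin{aligned}s_j&=\Pi_j\big(z_j-k_j\sigma_j-k_j^2f_j\big),\\ \dot z_j&=k_j(s_j-z_j),\\ v_j&=(1-\eta_j)s_j+\eta_j\,\tfrac12(v_j^-+v_j^+).\end{aligned}\tag{3}$$
The local error $\sigma_j$ and the steering term $f_j$ are specified below. The gain is $k_j(t)=k(t+\theta_j)$, where $\theta_j\ge0$ is an arbitrary clock offset. The factor $\eta_j(t)=\exp(-t-\theta_j)$ keeps $v_j$ strictly inside its interval. We use only that $0<\eta_j(t)\le\exp(-t)$.

**Assumption 4 (Gain).** The function $k:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing, $tk(t)$ is nondecreasing, and $tk(t)^3\to\infty$.

Examples are the positive constants and $k(t)=(1+t)^{-\alpha}$ with $0<\alpha<1/3$. The assumption implies that $k$ is locally Lipschitz on $(0,\infty)$ and that
$$0\le-\dot k/k\le 1/t=o(k^3),\qquad \int_0^\infty k=\int_0^\infty k^3=\infty.\tag{4}$$
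Consequently, eventually,
$$|k_j(t')/k(t)-1|\le k(t)\quad\text{for } t'\in[t-2\tau,t],\tag{5}$$
and the same holds with $k$ in place of $k_j$.

For $f_j=0$, the first two lines of (3) form a classical anti-windup PI controller. Away from saturation, $\dot z_j=-k_j^2\sigma_j-k_j^3f_j$. The storage levels will settle on the time scale $1/k$, and the allocation on the time scale $1/k^3$.

### 4.1 Flow controller

The controller of edge $j$ reads its two end nodes, each with its own delay:
$$\sigma_j(t)=\sum_iM_{ij}\,e_i(t-\tau'_{ij}(t)),\qquad f_j=0.\tag{6}$$

### 4.2 Controller at the nodes

The controller of input $i$ reads its own node and receives marginal costs from its neighbors in a communication graph with weights $a_{il}\ge0$:
$$\begin{aligned}\sigma_i(t)&=e_i(t-\tau'_{ii}(t)),\\ f_i(t)&=q_i\sum_{l=1}^pa_{il}\big(q_iz_i(t)+r_i-q_lz_l(t-\tau''_{il}(t))-r_l\big).\end{aligned}\tag{7}$$

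**Assumption 5 (Communication).** The communication graph is balanced and strongly connected.

Its Laplacian $L$ then satisfies $\phi^TL\phi=\frac12\sum_{i,l} a_{il}(\phi_i-\phi_l)^2$, which vanishes only on $\operatorname{im}\mathbf 1$.

### 4.3 Feasibility and existence of solutions

The next condition is the one imposed by Assumptions 5 and 6 of [1].

**Assumption 6 (Attainability).** There is a point $v^0=(\bar u,\lambda^0)\in\mathcal Z$ whose distance from the boundary of $U$ exceeds some $\delta>0$.

Let $\mathcal D_\delta$ be the set of demands with this property. It is open, because $\bar u$ depends affinely on $d$ and $\lambda^0$ can be adjusted affinely.

Initial data consist of continuous functions $x,z$ on $[-\tau,0]$ and a bounded Borel function $v$ on $[-\tau,0)$.

**Lemma 1 (Solutions and constraints).** *Under Assumptions 2–4, the closed loop has a unique solution on $[0,\infty)$. It satisfies Constraint 1, and $\operatorname{dist}(z(t),U)\to0$.*

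**Proof.** Substituting for $v$ gives a retarded equation in $(x,z)$. Its right-hand side is measurable in $t$ and locally Lipschitz in the history, so it has a unique local solution. Constraint 1 follows from $s_j\in U_j$ and $\eta_j\in(0,1]$. By variation of constants, $z_j(t)$ is a convex combination of $z_j(0)$, with weight $\exp(-\int_0^tk_j)$, and a point of $U_j$. Thus $z$ and $\dot x$ are bounded, and the solution is global. The last claim follows from (4). ∎

## 5. Stability analysis

We first bound the regulation error in terms of $f$. We then study the slow motion that $f$ produces along $\mathcal Z$, and close the loop by a small-gain argument. Assumptions 1–6 hold throughout this section.

By the *data* we mean $M,T,U,\delta,\underline\varphi,\overline\varphi,\tau$, the costs and $L$. The letters $c,K$ denote positive constants that depend only on the data. In particular, they do not depend on the gain or on the initial conditions. The letter $K_0$ denotes a constant that may depend on anything except $t$. All three may change from line to line. We suppose that
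$$\lim_{t\to\infty}k(t)<k^*,\tag{8}$$
where $k^*\le1/2$ depends only on the data and will be decreased finitely many times.

Introduce the scaled error $X=ke$, and set
$$\hat s=\Pi(z-M^TX),\quad g=\hat s-z,\quad w=Mz-d,\quad Y=|X|+\operatorname{dist}(z,\mathcal Z).$$
Thus $\hat s$ is the value that $s$ would take without delays, clock offsets and steering. Note that $M\hat s-d=w+Mg$.

**Lemma 2 (Dissipation and error bounds).** *For all $X\in\mathbb R^n$, $z\in\mathbb R^{p+m}$ and $\bar v\in\mathcal Z$,*
$$X^T(M\hat s-d)+(z-\bar v)^Tg\le-|g|^2,\tag{9}$$
$$X^T(M\hat s-d)\le-c|X|+K|g|,\tag{10}$$
$$|g|+|w|\le KY,\qquad Y\le K(1+|X|)(|g|+|w|).\tag{11}$$

**Proof.** The vector $\nu=-M^TX-g$ belongs to the normal cone of $U$ at $\hat s$, and
$$X^T(M\hat s-d)=-(g+\nu)^T(\hat s-\bar v).$$
The left side of (9) therefore equals $-|g|^2-\nu^T(\hat s-\bar v)\le-|g|^2$.

The ball of radius $\delta$ around $v^0$ lies in $U$, so $\nu^T(\hat s-v^0)\ge\delta|\nu|\ge\delta(|M^TX|-|g|)$. Taking $\bar v=v^0$ gives (10), because $U$ is bounded and $M^T$ is injective.

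Both $g$ and $w$ are Lipschitz in $(X,z)$ and vanish on $\{0\}\times\mathcal Z$. This is the first bound in (11). For the second, (10) gives
$$c|X|\le|X||w+Mg|+K|g|,$$
while Hoffman's bound at $\hat s\in U$ gives $\operatorname{dist}(z,\mathcal Z)\le|g|+K|w+Mg|$. ∎

We use a scaled version of the storage function of [1],
$$S=k^2\sum_iT_i\int_{\bar x_i}^{x_i}\varphi_i(a)\,da.$$
Assumption 3 and $\dot k\le0$ give
$$c|X|^2\le S\le K|X|^2,\qquad \dot S\le kX^TT\dot x.\tag{12}$$

The next lemma makes the analysis global. Because of saturation, the effect of the delays is of order $k$ however large the storage error is.

**Lemma 3 (Ultimate boundedness).** *If $k^*$ is small enough, then eventually $|X|\le K$.*

**Proof.** By Lemma 1, eventually $|z|,|g|,|f|,|\dot e|\le K$ and $|\dot z|\le Kk$. Let $t$ be large and $t'\in[t-\tau,t]$. Then
$$|z(t')-z(t)|\le Kk(t),\qquad|\sigma(t')-M^Te(t)|\le K.$$
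By (5), $k_j(t')=(1+\beta)k(t)$ with $|\beta|\le k(t)\le1/2$. Hence $s_j(t')$ is within $Kk(t)$ of $\Pi_j(z_j(t)-(1+\beta)a)$, where $a=[M^TX(t)]_j$.

This last number is within $K|\beta|$ of $\hat s_j(t)=\Pi_j(z_j(t)-a)$. Indeed, both equal the same endpoint of $U_j$ once $|a|$ exceeds a constant, and otherwise the claim follows from the Lipschitz property of $\Pi_j$. Since also $\eta_j(t')\le k(t)$ eventually, (1) yields
$$|T\dot x-(M\hat s-d)|\le Kk.$$
By (10) and (12), $\dot S\le k(K-c|X|+Kk|X|)$. For small $k^*$ we get $\dot S\le-k$ whenever $S$ exceeds a constant determined by the data. The claim follows from $\int k=\infty$. ∎

To obtain rates, define for a locally bounded signal $b$ and a positive function $\omega$
$$\langle b\rangle(t)=\sup_{\max(0,t-2\tau)\le t'\le t}|b(t')|,\qquad \|b\|_{\omega,t}=\sup_{0\le t'\le t}\frac{|b(t')|}{\omega(t')}.$$
Call $\omega$ a *weight* if it is positive and continuous, and is eventually locally Lipschitz with $0\le-\dot\omega/\omega\le k^2$. For every weight, $\exp(-t)/\omega(t)$ is bounded, and
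$$\|\langle b\rangle\|_{\omega,t}\le K_0+K\|b\|_{\omega,t},\qquad \|kb\|_{\omega,t}\le K_0+k^*\|b\|_{\omega,t}.\tag{13}$$
We also need a comparison principle. Suppose that $V\ge0$ and that, eventually, $\dot V\le a(-V+b^2)$ and $-\dot\omega/\omega\le a/4$, with $a(t)>0$. Then
$$\|\sqrt V\|_{\omega,t}\le K_0+\sqrt2\,\|b\|_{\omega,t}.\tag{14}$$
This holds because $\frac{d}{dt}(V/\omega^2)\le\frac a2(-V/\omega^2+2b^2/\omega^2)$.

The regulation error will be measured by
$$H=Y+|\dot x|+|s-z|.$$

**Lemma 4 (Gain of the regulation loop).** *If $k^*$ is small enough, then for every weight $\omega$ and all $t\ge0$,*
$$\|H\|_{\omega,t}\le K_0+K\|k^2f\|_{\omega,t}.$$

**Proof.** All pointwise estimates below hold eventually. Put $\Delta=\sigma-M^Te$. Then
$$|\Delta(t)|\le K\sup_{[t-\tau,t]}|\dot x|.\tag{15}$$
From (3)–(5),
$$|s-\hat s|\le K(k|X|+k|\Delta|+k^2|f|),\qquad |\dot z|+|\dot X|\le KkH.$$
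Since $\hat s$ is Lipschitz in $(X,z)$, the second estimate gives $|\hat s(t')-\hat s(t)|\le Kk(t)\langle H\rangle(t)$ for $t'\in[t-\tau,t]$. Define
$$\epsilon=k\langle H\rangle+\langle k^2f\rangle+\exp(-t).$$
For these $t'$, both $s(t')$ and $v(t')$ are then within $K\epsilon(t)$ of $\hat s(t)$. It follows that
$$|T\dot x-(M\hat s-d)|\le K\epsilon,\qquad |\dot z-kg|\le Kk\epsilon,\qquad H\le K(Y+\epsilon),\tag{16}$$
where the last bound uses (11).

We make the storage function strict by adding a cross term, a device also used in [12]. Let $\xi=kT(x-\bar x)$. Then $|\xi|\le K|X|$, and by (4) and (16),
$$|\dot\xi-k(w+Mg)|\le Kk\epsilon.$$
For $0<\mu\le1$ consider
$$W=S+\tfrac12\operatorname{dist}(z,\mathcal Z)^2-\mu\,\xi^Tw.$$
If $\mu$ is small, then $cY^2\le W\le KY^2$. Lemma 3 and (11) give $Y\le K(|g|+|w|)$. Let $\bar v$ be the projection of $z$ on $\mathcal Z$. By (12), (16) and (9),
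$$\begin{aligned}\dot W/k&\le X^T(M\hat s-d)+(z-\bar v)^Tg-\mu(w+Mg)^Tw-\mu\,\xi^TMg+KY\epsilon\\&\le-|g|^2-\mu|w|^2+K\mu|g|(|g|+|w|)+KY\epsilon,\end{aligned}$$
with $K$ independent of $\mu$. Fix $\mu$, depending only on the data, so that the first three terms of the last line sum to at most $-\frac12|g|^2-\frac\mu2|w|^2\le-cY^2$. Young's inequality yields
$$\dot W\le ck(-W+K\epsilon^2).$$
For $k^*\le c/4$, (14) applies. Together with (16) and (13), it gives
$$\|H\|_{\omega,t}\le K_0+K\|\epsilon\|_{\omega,t}\le K_0+Kk^*\|H\|_{\omega,t}+K\|k^2f\|_{\omega,t}.$$
These norms are finite for each $t$. Choosing $k^*$ with $Kk^*\le1/2$ completes the proof. ∎

**Lemma 5 (Motion along the steady states).** *Let $\mathcal O\subseteq\mathcal Z$ be nonempty, closed and convex. Let $\bar v$ be the projection of $z$ on $\mathcal O$, and put $D=|z-\bar v|$ and $J=\langle H\rangle+k^2|f|$. Then eventually*
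$$\frac{d}{dt}\frac{D^2}2\le-k^3(z-\bar v)^Tf+Kk^2DJ+KkJ^2.$$

**Proof.** Since $\bar v_j\in U_j$, the projection in (3) gives
$$(z_j-\bar v_j)(s_j-z_j)\le(s_j-\bar v_j)(s_j-z_j)\le-(s_j-\bar v_j)(k_j\sigma_j+k_j^2f_j).$$
Multiply by $k_j$, sum over $j$, and write $\sigma=M^TX/k+\Delta$. By (5), $|k_j^2-k^2|\le Kk^3$ and $|k_j^3-k^3|\le Kk^4$. Hence
$$\frac d{dt}\frac{D^2}2\le-kX^T(Ms-d)-k^3(s-\bar v)^Tf+Kk^2|s-\bar v|\big(|X|+|\Delta|+k^2|f|\big).$$
The first term is at most $KkH^2$, because $|Ms-d|\le KH$. Replacing $s$ by $z$ in the second term costs at most $k^3H|f|\le kJ^2$. By (15), the third term is at most $Kk^2(D+H)J$. Since $H\le J$, the claim follows. ∎

The main result now follows by combining Lemmas 4 and 5.

**Theorem 1 (Solving Problem 1).** *Let Assumptions 1–6 hold. There are $k^*,\gamma>0$, depending only on the data, with the following property. If $\lim k<k^*$, then for all initial data and clock offsets, the solution of (1), (3), (6), (7) satisfies Constraint 1, and there is a constant $\bar\lambda$ with $(\bar u,\bar\lambda)\in\mathcal Z$ such that*
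$$|x-\bar x|+|y-\bar y|+|u-\bar u|+|\lambda-\bar\lambda|=O\Big(\exp\Big(-\gamma\int_0^tk^3\Big)\Big).\tag{17}$$
*In particular, any gain that satisfies Assumption 4 and tends to zero solves Problem 1 for all finite $\tau$ simultaneously.*

**Proof.** Constraint 1 holds by Lemma 1. We apply Lemma 5 to $\mathcal O=\{(u,\lambda)\in\mathcal Z:u=\bar u\}$, which contains $v^0$. Write $z_u,f_u$ for the first $p$ components of $z,f$, and let $\zeta=z_u-\bar u$.

Hoffman's bound gives $|\zeta|\le D\le K(Y+|\zeta|)$. By (2), $|\mathbf 1^T\zeta|=|\mathbf 1^Tw|\le KY$. The quadratic form $\zeta^TQLQ\zeta+(\mathbf 1^T\zeta)^2$ is positive definite, since $Q\zeta\in\operatorname{im}\mathbf 1$ and $\mathbf 1^T\zeta=0$ force $\zeta=0$. Therefore
$$\zeta^TQLQ\zeta\ge cD^2-KY^2.$$
Moreover, (2), (7) and $|\dot z|\le KkH$ give $|f_u-QLQ\zeta|\le Kk\langle H\rangle$. The other components of $f$ vanish. Thus, eventually,
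$$|f|\le K(D+k\langle H\rangle),\qquad (z-\bar v)^Tf\ge cD^2-K\langle H\rangle^2.\tag{18}$$
In particular $J\le K(\langle H\rangle+k^2D)$, and Lemma 5 becomes
$$\frac d{dt}\frac{D^2}2\le-(c-Kk)k^3D^2+Kk^2D\langle H\rangle+Kk\langle H\rangle^2.$$
For small $k^*$, Young's inequality gives a constant $\gamma\in(0,1/2]$, depending only on the data, such that
$$\frac d{dt}D^2\le8\gamma k^3\big(-D^2+K(\langle H\rangle/k)^2\big).$$

Let $\omega=\exp(-2\gamma\int_0^tk^3)$. By (4), both $\omega$ and $k\omega$ are weights. From (14) and (13),
$$\|D\|_{\omega,t}\le K_0+K\|H\|_{k\omega,t}.$$
On the other hand, Lemma 4 with the weight $k\omega$ and (18) give
$$\|H\|_{k\omega,t}\le K_0+Kk^*\big(\|D\|_{\omega,t}+\|H\|_{k\omega,t}\big).$$
After a final decrease of $k^*$, these two inequalities bound both norms independently of $t$. Hence
$$D=O(\omega),\qquad H=O(k\omega).$$
It follows that $|e|=|X|/k=O(\omega)$. The same bound holds for $x-\bar x$ by Assumption 3, and for $y-\bar y$ because $h$ is $C^1$.

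It remains to prove convergence to a single point. By (4), eventually $\frac d{dt}(\omega/k)\le-\gamma k^2\omega$, and $\sqrt\omega/k$ is eventually nonincreasing. Since $|\dot z|=O(k^2\omega)$,
$$\int_t^\infty|\dot z|=O(\omega/k)=O(\sqrt\omega).$$
So $z$ converges at the rate $\sqrt\omega$. As $D\to0$, its limit is a point $(\bar u,\bar\lambda)\in\mathcal O$. Finally $|v-z|\le H+K\exp(-t)$, which proves (17). ∎

## 6. Optimal rates and operation without communication

### 6.1 The best possible rates

We compare (17) with what any controller could do. In this subsection a *controller* is an arbitrary deterministic causal map from the delayed readings $e_i(t-\tau'_{ij}(t))$, $t\ge0$, to a locally integrable signal $v$. It may be centralized and may violate Constraint 1. It may know the network, $h$ and $\tau$. It is not told the demand, the initial storage levels or the delay functions.

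**Lemma 6 (Limit imposed by delayed measurements).** *Let Assumptions 1 and 3 hold, let $\tau>0$, and let $\mathcal D_\delta\ne\emptyset$. For every controller there are a demand $d\in\mathcal D_\delta$, initial data, delays bounded by $\tau$ and a number $b>0$ such that*
$$|x_1(t)-\bar x_1|\ge b\exp(-5t/\tau)$$
*for at least one of every two consecutive nonnegative multiples $t$ of $\tau/2$.*

**Proof.** Only the measurements will be delayed. Put $t_l=l\tau/2$ and $I_l=[t_l,t_{l+1})$. Fix a demand in $\mathcal D_\delta$ and initial data. We will vary only $d_1$ and the history of $x_1$, always keeping $x_1(-\tau/2)=\bar x_1$. On $I_l$, each node $i\ne1$ reports its value at $t_l$. On $I_0$, node 1 reports its value at $-\tau/2$.

For $t\ge0$ we have $x_1=P+A$, where
$$P(t)=T_1^{-1}\int_0^t[Mv]_1,\qquad A(t)=x_1(0)-d_1t/T_1.$$
Thus the unknown is the affine function $A$. Let $|A|_l$ be the maximum of $|A(t)|$ on $[t_l,t_{l+1}]$. Since $A(t_l)=2A(t_{l+1})-A(t_{l+2})$, every affine function satisfies $|A|_l\le3|A|_{l+1}$.

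We construct the readings together with nested sets of affine functions
$$\mathcal A_l=\{A:|A-A_l|_l\le\epsilon_l\},\qquad \epsilon_l=12^{-l}\epsilon_0,$$
such that every $A\in\mathcal A_l$ can produce the chosen readings on $[0,t_{l+1})$ with delays at most $\tau$. Choose $A_0$ and $\epsilon_0>0$ so that all demands represented in $\mathcal A_0$ lie in the open set $\mathcal D_\delta$.

Suppose that stage $l$ is complete. The readings determine $v$ on $[0,t_{l+1})$, and hence determine $P$ and all $x_i$ with $i\ne1$ on $[0,t_{l+1}]$. Let $\Lambda$ be the affine function with $\Lambda(t_l)=-1$ and $\Lambda(t_{l+1})=1$. The increments of the two functions $P+A_l\pm\frac12\epsilon_l\Lambda$ over $[t_l,t_{l+1}]$ differ by $2\epsilon_l$. Choose a sign for which the increment has modulus at least $\epsilon_l$, and put $A_{l+1}=A_l\pm\frac12\epsilon_l\Lambda$ accordingly. Let $\chi_l$ be the mean of the values of $P+A_{l+1}$ at $t_l$ and $t_{l+1}$.

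If $A\in\mathcal A_{l+1}$, then $|A-A_{l+1}|_l\le\epsilon_l/4$. Hence $A\in\mathcal A_l$, and the values of $P+A$ at $t_l$ and $t_{l+1}$ lie on opposite sides of $\chi_l$, each at distance at least $\epsilon_l/4$. By continuity, $P+A$ takes the value $\chi_l$ in $I_l$. Node 1 can therefore report $\varphi_1(\chi_l)$ throughout $I_{l+1}$, with a delay of at most $\tau$. This completes stage $l+1$.

The nested compact sets $\mathcal A_l$ have a common element. It defines a closed-loop solution with
$$|x_1(t_{l+1})-x_1(t_l)|\ge\epsilon_l/2\quad\text{for all } l.$$
Thus $|x_1-\bar x_1|\ge12^{-l}\epsilon_0/4$ at $t_l$ or at $t_{l+1}$. As $2\ln12<5$, the claim holds with $b=\epsilon_0/4$. ∎

**Theorem 2 (Optimal rates).** *Let Assumptions 1, 3 and 5 hold, and suppose that some demand satisfies Assumption 6.*

*(a) Let $\Omega:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a single controller that gives $|x-\bar x|=O(\exp(-\Omega(t)))$ for all demands satisfying Assumption 6, all initial data and all bounded delays if and only if $\Omega(t)=o(t)$. In that case (3), (6), (7), with a gain depending only on $\Omega$, gives this rate for all the errors in (17).*

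*(b) Fix $\delta$ with $\mathcal D_\delta\ne\emptyset$. There are $k_0,\gamma_0>0$, independent of $\tau$, such that the following holds for every $\tau\ge1$. With the constant gain $k=k_0/\tau$ and the communication weights $\tau^2a_{il}$, the errors in (17) are $O(\exp(-\gamma_0t/\tau))$ for all $d\in\mathcal D_\delta$, all initial data and all delays bounded by $\tau$. No controller guarantees $|x-\bar x|=o(\exp(-5t/\tau))$ on this class.*

**Proof.** (a) Let $\Omega(t)=o(t)$. Define
$$a(t)=\sup_{t'\ge t}\Big(\frac{\Omega(t')+\sqrt{1+t'}}{1+t'}\Big)^{1/4},\qquad k(t)=\frac1t\int_0^ta,$$
with $k$ extended continuously to $t=0$. The function $a$ is positive, nonincreasing and tends to zero. So $k$ has the same properties, $k\ge a$, and $tk(t)$ is increasing. Also $tk^3\ge t(1+t)^{-3/8}\to\infty$. Assumption 4 therefore holds, and
$$\Omega(t)\le(1+t)k(t)^4=o\big(tk(t)^3\big),\qquad tk(t)^3\le\int_0^tk^3.$$
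Theorem 1 gives the required rate, whatever the value of $\gamma$.

Conversely, suppose that $\Omega(t)\ge\alpha t$ for some $\alpha>0$ and an unbounded set of times $t$. Apply Lemma 6 with $\tau=10/\alpha$. For each such $t$, some $t'\in[t,t+\tau]$ satisfies
$$|x_1(t')-\bar x_1|\exp(\Omega(t'))\ge b\exp(\alpha t/2-5).$$
The right side is unbounded, so the rate fails.

(b) Take $t/\tau$ as the time variable, $(x-\bar x)/\tau$ as the state and $e/\tau$ as the reported error. The closed loop keeps the form (1), (3), (6), (7). It now has gain $k_0$, weights $a_{il}$ and delays bounded by 1. The other data are unchanged, and the bound on $\eta_j$ persists because $\tau\ge1$. Let $k^*,\gamma$ be given by Theorem 1 for the delay bound 1. Then $k_0=k^*/2$ and $\gamma_0=\gamma k_0^3$ have the stated property. The last assertion follows from Lemma 6. ∎

### 6.2 Removing the communication network

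Now give every input and every edge a convex cost $C_j:\mathbb R\to\mathbb R$ with a locally Lipschitz derivative, and let $C(v)=\sum_jC_j(v_j)$. Keep $\sigma$ as in (6) and (7), but use
$$f_j=C_j'(z_j).\tag{19}$$
The controllers then exchange no messages.

**Theorem 3 (Unknown delays without communication).** *Let Assumptions 1–4 hold with $k(t)\to0$, and let $\mathcal Z$ meet the interior of $U$. For all initial data and clock offsets, the solution of (1), (3), (19) satisfies Constraint 1, and*
$$|y-\bar y|=O(k(t)),\qquad \operatorname{dist}\big(v(t),\operatorname*{argmin}_{\mathcal Z}C\big)\to0.$$
*In particular, with the input costs of Section 3, zero flow costs and Assumption 6, this controller solves Problem 1.*

**Proof.** Lemmas 1–5 use Assumption 6 only through an interior point $v^0\in\mathcal Z$. They use $f$ only through its local Lipschitz dependence on $z$ and its eventual boundedness. They therefore remain valid.

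By (4), $k^2$ is a weight. Since $f$ is bounded, Lemma 4 gives $H=O(k^2)$. This yields $|y-\bar y|=O(k)$, $v-z\to0$ and $\operatorname{dist}(z,\mathcal Z)\to0$.

Apply Lemma 5 with $\mathcal O=\operatorname{argmin}_{\mathcal Z}C$, and let $C^*$ be the minimum value. Here $J=O(k^2)$ and $D$ is bounded. By convexity,
$$\frac d{dt}\frac{D^2}2\le-k^3\big(C(z)-C^*\big)+O(k^4).$$
Fix $a>0$. There is $b>0$ such that, eventually, $D\ge a$ implies $C(z)-C^*\ge b$. Otherwise $z$ would have a limit point in $\mathcal Z\setminus\mathcal O$ of cost at most $C^*$. Hence, eventually, $\frac d{dt}D^2\le-bk^3$ whenever $D\ge a$. As $\int k^3=\infty$, we get $\limsup D\le a$. Since $a$ was arbitrary, $D\to0$. ∎

## 7. Case studies

### 7.1 A single tank

Consider one node whose input acts after a constant delay $\tau$. Apply the controller of [1] with unit time constants and unit slopes at the equilibrium. The linearization has the characteristic equation
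$$\varsigma^2(\varsigma+2)+(\varsigma+1)\exp(-\tau\varsigma)=0.$$
An imaginary root $\varsigma=\mathrm i\beta$ must satisfy $\beta^6+4\beta^4-\beta^2-1=0$. This polynomial has one positive root, $\beta\approx0.767$, and is increasing there. Roots therefore cross the imaginary axis only from left to right as $\tau$ grows [16]. The first crossing occurs at
$$\tau=\frac{\arctan\beta-\arctan(\beta/2)}{\beta}\approx0.376,$$
and the equilibrium is unstable for all larger delays.

By contrast, (3) with $k=(1+t)^{-1/6}$ gives an error $O(\exp(-\gamma\sqrt t))$ for every delay and every demand strictly within the input range, with $\gamma>0$ depending on the data.

### 7.2 District heating system

The four-node directed ring of [1, Section 7.1] has $Q=\operatorname{diag}(10,9,7,6)$, $r=0$, $0<u_i<52$ and $0<\lambda_j<14$. For $d=35\cdot\mathbf 1$, (2) gives $\bar u\approx(26.89,29.88,38.41,44.82)$. The balancing flows are
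$$\lambda\approx(5.12,\,0,\,3.41,\,13.23)+a\mathbf 1,\qquad a\in\mathbb R,$$
so Assumption 6 holds with $a=0.4$. Theorem 1 applies for any transit times in the pipes and any bounded sampling periods.

For $d=38\cdot\mathbf 1$, the input $\bar u$ would require $\lambda_4-\lambda_2\approx14.37$, which the capacities exclude. However, $u=d$ and $\lambda=7\cdot\mathbf 1$ is an interior steady state. Theorem 3 then gives regulation and convergence to the constrained optimum under the same delays.

## 8. Conclusions and future directions

For finite capacities and calibrated measurements, the optimal regulation achieved in [1] remains possible under bounded delays of any unknown size. The rates that a deterministic controller can guarantee for all such delays are exactly the subexponential ones.

Several questions remain. A decreasing gain responds slowly to a late change in demand, so it would be useful to adapt the gain from local measurements. Lemma 6 does not exclude an adaptive controller that converges exponentially, at a delay-dependent rate, without knowing $\tau$. We also give no bounds on the transient storage levels, and no rate for the inputs in Theorem 3.
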